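# How Fast Delayed Communication Loses Its Value in Linear Decentralized $\mathcal H_2$ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much a decentralized linear time-invariant controller gains in $\mathcal H_2$ performance when all measurements are shared after a long delay $N$. Controllers are strictly proper and plants satisfy the standard regularity conditions. Quadratic invariance is not assumed, so the problems are nonconvex in general. If the sparsity pattern is block diagonal and admits a stabilizing controller, the gain is exponentially small in $N$. The proof converts the optimal delayed controller into one that uses no communication. It follows that block diagonal controllers of order $O(\log(1/\varepsilon))$ come within $\varepsilon$ of the best cost over all orders. For every other sparsity pattern, a finite impulse response plant is constructed whose gain has exact order $N^{-3}$.

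## 1 Introduction

In a delayed sharing architecture, each controller receives some measurements promptly and the rest $N$ steps later. For large $N$, the late measurements should be nearly worthless. Lamperski and Doyle [1] observed this numerically for model matching, where the pattern is imposed on the Youla parameter. They also noted that, without quadratic invariance, the resulting feedback controller may violate the pattern. This paper imposes the pattern on the feedback controller and asks: *for which patterns does the value of the late measurements decay exponentially, whatever the plant?*

### 1.1 Related Work

Delayed sharing goes back to Witsenhausen [4]. Under quadratic invariance [3], the $\mathcal H_2$ problem with finite delays reduces to the centralized Riccati equations and a quadratic program [1, 2]. A formal comparison of these solutions with the sparse ones is suggested in [2]. Without quadratic invariance, Mahajan and Nayyar [5] showed that fixing the gains on unshared data leaves a centralized problem. Lemma 1 below combines that idea with the parametrization in [2].

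Less is known when there is no communication. The best linear controller can be infinite dimensional [6]. For the $\mathcal H_\infty$ criterion, near-optimal controllers can require unbounded order, and an optimum need not exist [7].

### 1.2 Existing Bounds

Sourlas and Manousiouthakis [8] approximate the optimal decentralized $\ell_1$ cost by finite-dimensional problems. Lin and Bitar [9] obtain lower bounds by adding information until the problem becomes convex. Exponential estimates for localized control, such as [10], measure the loss relative to the centralized optimum as the communication radius grows. No rate of convergence to the nonconvex decentralized $\mathcal H_2$ optimum appears to have been published.

### 1.3 Contributions

The answer to the question is that the pattern must be block diagonal, and that this suffices. Theorem 1 proves exponential decay for every regular plant that such a pattern can stabilize. It requires no weak coupling, open-loop stability, or uniqueness of the optimum. Theorem 2 gives a plant with rate $N^{-3}$ for each remaining pattern.

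The main step shows that the optimal Youla parameters are bounded on a region extending across the unit circle, uniformly in $N$. The strategy is inspired by the regularity theory of extremal analytic discs [11]. It also borrows the local Dirichlet integral [12] and Kato's differential equation for families of projections [13]. The facts needed about these tools are proved below.

### 1.4 Overview

Section 2 states the problem, and Section 3 rewrites it in centralized coordinates. Section 4 gives the main results and proves the exponential bound. Section 5 constructs the slow examples, and Section 6 concludes.

## 2 Problem

### 2.1 Preliminaries

Transfer matrices are written as power series $G=\sum_{k\ge0}G_kw^k$ in $w=1/z$, with real coefficients. A rational matrix is stable if it has no poles in $|w|\le1$. Series that are not known to converge are treated formally. Define

$$\partial G=\sum_k kG_kw^k,\qquad [G]_N=\sum_{k\le N}G_kw^k,$$

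and write $G\equiv H$ if $[G]_N=[H]_N$. This relation is preserved by products and by $\partial$.

For constant matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For series, $\langle G,H\rangle=\sum_k\langle G_k,H_k\rangle$, which is defined for any formal $H$ when $G$ is a polynomial. The $L_s$ norm on the unit circle, with normalized measure, is $\|\cdot\|_s$, and $\|\cdot\|=\|\cdot\|_2$.

### 2.2 Formulation

Consider a discrete-time plant with $p$ control inputs and $q$ measurements,

$$P=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right]=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix}.$$

The plant is assumed to be *regular*, meaning that

- $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable;
- $D_{12}^TD_{12}$ and $D_{21}D_{21}^T$ are positive definite;
- for $|z|=1$, the matrix $\begin{bmatrix}A-zI&B_2\\C_1&D_{12}\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-zI&B_1\\C_2&D_{21}\end{bmatrix}$ has full row rank.

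A *pattern* is a subspace $S\subset\mathbb R^{p\times q}$ obtained by setting certain entries to zero. For $0\le N\le\infty$, let $\mathcal S_N$ be the set of strictly proper rational controllers $\mathcal K$ with $\mathcal K_k\in S$ for all $k\le N$. Define

$$J(\mathcal K)=\|P_{11}+P_{12}\mathcal K(I-P_{22}\mathcal K)^{-1}P_{21}\|^2,$$

$$J_N=\inf\{J(\mathcal K):\mathcal K\in\mathcal S_N\text{ internally stabilizes }P\}.$$

Then $J_0\le J_1\le\dots\le J_\infty$. Here $J_0$ is the centralized cost, and $J_\infty-J_N$ is the value of the late measurements.

### 2.3 Block Diagonal Patterns

A pattern is *block diagonal* if the supports of any two of its rows are equal or disjoint. Equivalently,

$$S=\Big\{\sum_iE_iGF_i:G\in\mathbb R^{p\times q}\Big\},$$

where $E_i$ and $F_i$ are diagonal zero-one matrices, possibly zero, with $\sum_iE_i=I$ and $\sum_iF_i=I$. They select the inputs and measurements of player $i$. Every $G\in S$ satisfies $E_iG=GF_i$.

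The experiment in [1] uses the patterns

$$\begin{bmatrix}*&0\\ *&*\end{bmatrix},\qquad\begin{bmatrix}*&0\\0&*\end{bmatrix},\qquad\begin{bmatrix}0&0\\0&*\end{bmatrix}.\tag{1}$$

The last two are block diagonal. A pattern that is not block diagonal has two rows with overlapping, unequal supports. After permuting rows and columns, its leading $2\times2$ block is therefore the first pattern in (1).

## 3 Centralized Parametrization

This section recalls the classical coordinates in which the cost is a squared norm, and derives an optimality condition for finite delay.

### 3.1 Undelayed Case

Let $X$ and $Y$ be the stabilizing solutions of the control and estimation Riccati equations, and set

$$\Omega=D_{12}^TD_{12}+B_2^TXB_2,\qquad K=-\Omega^{-1}(B_2^TXA+D_{12}^TC_1),$$

$$\Psi=D_{21}D_{21}^T+C_2YC_2^T,\qquad L=-(AYC_2^T+B_1D_{21}^T)\Psi^{-1},$$

$$\Theta=\left[\begin{array}{c|cc}A+B_2K&B_2&-L\\\hline K&I&0\\C_2&0&I\end{array}\right]\begin{bmatrix}\Omega^{-1/2}&0\\0&\Psi^{1/2}\end{bmatrix}.$$

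The state matrix of $\Theta^{-1}$ is $A+LC_2$. Hence $\Theta$ and $\Theta^{-1}$ are analytic on a neighborhood of $|w|\le r_0$ for some $r_0>1$.

To a formal series $\mathcal K$ with zero constant term, associate its *parameter* $V$ and invertible series $R$ and $M$ by

$$\Theta\begin{bmatrix}V\\I\end{bmatrix}=\begin{bmatrix}\mathcal K\\I\end{bmatrix}R,\qquad\begin{bmatrix}I&-V\end{bmatrix}\Theta^{-1}=M\begin{bmatrix}I&-\mathcal K\end{bmatrix}.\tag{2}$$

The first equation determines $V$ and $R$, because $\Theta(0)$ is block diagonal and invertible. The second then defines $M$, because its left side annihilates the first. The map $\mathcal K\mapsto V$ is a bijection on series with zero constant term, and it preserves rationality in both directions. The first $N$ coefficients of either series are polynomials in the first $N$ coefficients of the other.

The following form of the Youla parametrization is standard [14, 2]. A strictly proper rational $\mathcal K$ is internally stabilizing if and only if $V$ is stable. The closed-loop maps are affine in $V$ with stable rational coefficients, and

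$$J(\mathcal K)=J_0+\|V\|^2.\tag{3}$$

### 3.2 Delayed Case

**Lemma 1.** *For every pattern and every finite $N$, the infimum $J_N$ is attained. The parameter $V$ of any optimal controller is a polynomial of degree at most $N$, and*

$$\langle V,M\Delta R\rangle=0\tag{4}$$

*for every formal series $\Delta$ with $\Delta_0=0$ and $\Delta_1,\dots,\Delta_N\in S$.*

*Proof.* The constraint involves only $[V]_N$, and it confines $[V]_N$ to a nonempty closed set. By (3), the optimal parameters are the points of least norm in that set. In particular,

$$J_N=J_0+\min_{\mathcal K_1,\dots,\mathcal K_N\in S}\|[V]_N\|^2.\tag{5}$$

Let $V^\epsilon$ and $R^\epsilon$ correspond to $\mathcal K+\epsilon\Delta$. Multiplying the second equation in (2) for $\mathcal K$ by the first for $\mathcal K+\epsilon\Delta$ gives $V^\epsilon-V=\epsilon M\Delta R^\epsilon$. Differentiating $\|[V^\epsilon]_N\|^2$ at $\epsilon=0$ proves (4). ∎

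### 3.3 Two Identities

The series $\mathcal K$, $M^{-1}$ and $R^{-1}$ may be unstable. The proofs use combinations of them that can be bounded in terms of $V$.

First, apply $\partial$ to the first equation in (2) and multiply on the left by the second. This gives

$$W:=M(\partial\mathcal K)R=\partial V+H,\qquad H=\begin{bmatrix}I&-V\end{bmatrix}\Theta^{-1}(\partial\Theta)\begin{bmatrix}V\\I\end{bmatrix}.\tag{6}$$

Second, let $S$ be block diagonal and $\mathcal K\in\mathcal S_N$. Put $\Gamma_i=\Theta^{-1}\operatorname{diag}(E_i,F_i)\Theta$ and

$$\alpha_i=\begin{bmatrix}I&-V\end{bmatrix}\Gamma_i\begin{bmatrix}I\\0\end{bmatrix},\qquad\beta_i=\begin{bmatrix}0&I\end{bmatrix}\Gamma_i\begin{bmatrix}V\\I\end{bmatrix}.$$

Since $E_i\mathcal K\equiv\mathcal KF_i$, Equation (2) implies

$$\begin{bmatrix}I&-V\end{bmatrix}\Gamma_i\equiv ME_iM^{-1}\begin{bmatrix}I&-V\end{bmatrix},\qquad\Gamma_i\begin{bmatrix}V\\I\end{bmatrix}\equiv\begin{bmatrix}V\\I\end{bmatrix}R^{-1}F_iR.$$

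Therefore

$$\alpha_i\equiv ME_iM^{-1},\qquad\beta_i\equiv R^{-1}F_iR.\tag{7}$$

## 4 The Decentralized Limit

The two theorems of this section answer the question in the introduction.

**Theorem 1.** *Let $P$ be regular and $S$ block diagonal. Assume that $\sup_{N<\infty}J_N<\infty$, as holds whenever $\mathcal S_\infty$ contains a stabilizing controller. Then there are constants $c$, $N_0$ and $\rho\in(0,1)$, depending on $P$ and $S$, with the following property. For each $N\ge N_0$ and each optimal $\mathcal K\in\mathcal S_N$, there is a stabilizing $\hat{\mathcal K}\in\mathcal S_\infty$ of order at most $qN$ such that $[\hat{\mathcal K}]_N=[\mathcal K]_N$ and*

$$J_N\le J_\infty\le J(\hat{\mathcal K})\le J_N+c\rho^N.$$

**Theorem 2.** *If $S$ is not block diagonal, there are a regular finite impulse response (FIR) plant and constants $c_1,c_2>0$ such that*

$$c_1N^{-3}\le J_\infty-J_N\le c_2N^{-3}\qquad\text{for all }N\ge3.$$

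Theorem 2 is proved in Section 5. For the rest of this section, the hypotheses of Theorem 1 are in force, and $V$ is the parameter of an optimal $\mathcal K\in\mathcal S_N$. The letter $c$ denotes constants that may change from line to line but depend only on $P$ and $S$. In particular, $\|V\|\le c$ by (3).

Theorem 1 rests on three lemmas. The first is used to prove the second.

**Lemma 2.** *The bound $\|V\|_\infty\le c$ holds. Moreover, for each integer $n\ge1$ there is a polynomial $Z_n$ such that*

$$\deg(V-Z_n)<2n,\qquad\|V-Z_n\|\le\|V\|,\qquad\|Z_n\|_\infty\le cn^{-1/4}.$$

**Lemma 3.** *There is $r_1\in(1,r_0]$, depending only on $P$ and $S$, such that $|V(w)|\le c$ for $|w|\le r_1$.*

**Lemma 4.** *Let $r_2=(1+r_1)/2$. There is a $q\times q$ matrix $U$, analytic with $|U|+|U^{-1}|\le c$ on $|w|\le r_2$, for which $\Sigma=RU$ has $\Sigma_0=I$ and $\Sigma_1,\dots,\Sigma_N$ commute with every $F_i$.*

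**Remark.** Taking $N$ proportional to $\log(1/\varepsilon)$ gives an $\varepsilon$-optimal block diagonal controller of order $O(\log(1/\varepsilon))$. A matching lower bound comes from (5), a polynomial minimization in $O(\log(1/\varepsilon))$ variables. That minimization is nonconvex in general, and no efficient algorithm for it is claimed.

**Remark.** By Lemma 3, a subsequence of the optimal parameters converges uniformly on $|w|\le r_2$. The limit defines a block diagonal controller, possibly irrational, that attains $J_\infty$. Its closed-loop impulse responses decay exponentially.

To derive Theorem 1 from the lemmas, set

$$\Phi=\Theta\begin{bmatrix}V\\I\end{bmatrix}U=\begin{bmatrix}\mathcal K\Sigma\\\Sigma\end{bmatrix},\qquad\hat{\mathcal K}=[\mathcal K\Sigma]_N\,[\Sigma]_N^{-1}.$$

The numerator has coefficients in $S$, and the denominator commutes with every $F_i$. Thus $\hat{\mathcal K}\in\mathcal S_\infty$, and clearly $\hat{\mathcal K}\equiv\mathcal K$. Storing the last $N$ values of $[\Sigma]_N^{-1}y$, where $y$ is the measurement, realizes $\hat{\mathcal K}$ with $qN$ states.

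Lemmas 3 and 4 bound $\Phi$ on $|w|\le r_2$. By Cauchy's estimates, $|\Phi-[\Phi]_N|\le cr_2^{-N}$ on $|w|\le1$. Hence, on that disc,

$$\Theta^{-1}[\Phi]_NU^{-1}=\begin{bmatrix}V+\delta_1\\I+\delta_2\end{bmatrix},\qquad|\delta_1|+|\delta_2|\le cr_2^{-N}.$$

By (2), the parameter of $\hat{\mathcal K}$ is $\hat V=(V+\delta_1)(I+\delta_2)^{-1}$, and it is rational because $\hat{\mathcal K}$ is. For large $N$ it has no poles in $|w|\le1$. So $\hat{\mathcal K}$ is stabilizing, and $\|\hat V-V\|\le cr_2^{-N}$. Finally, $[\hat V]_N=V$, so that

$$J(\hat{\mathcal K})=J_0+\|V\|^2+\|\hat V-V\|^2\le J_N+cr_2^{-2N}.$$

This is Theorem 1 with $\rho=r_2^{-2}$. It remains to prove the lemmas.

*Proof of Lemma 2.* Let $T_k=V-[V]_{k-1}$. On the unit circle, define

$$g=\sum_{k\ge1}|T_k|^2=\sum_{j,k\ge1}\min(j,k)\langle V_j,V_k\rangle w^{j-k}.$$

This is the local Dirichlet integral of $V$. For $l\ge0$, its Fourier coefficients at $l$ and $-l$ both equal

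$$\sum_jj\langle V_{j+l},V_j\rangle=\langle V,w^l\partial V\rangle=-\langle V,w^lH\rangle.$$

The last equality follows from (6) and from (4) with $\Delta=w^l\partial\mathcal K$. The number $\langle V,w^lH\rangle$ is the $l$th Fourier coefficient of $\operatorname{Tr}(VH^*)$. Parseval's identity therefore gives

$$\|g\|\le\sqrt2\,\|V\|\,\|H\|_\infty\le c(1+\|V\|_\infty)^2.$$

Set $Z_n=\frac1n\sum_{k=n+1}^{2n}T_k$. Then $V-Z_n$ is an average of truncations of $V$, which proves the claims about its degree and norm. Convexity gives $|Z_n|^2\le g/n$, and so

$$\|Z_n\|_4\le cn^{-1/2}(1+\|V\|_\infty).$$

A scalar polynomial $f$ of degree less than $d$ satisfies Nikolskii's inequality,

$$\|f\|_\infty^2=\|f^2\|_\infty\le\sqrt{2d}\,\|f^2\|=\sqrt{2d}\,\|f\|_4^2.$$

Applying it to the entries of $Z_n-Z_{2n}$, which has degree less than $4n$, gives

$$\|Z_n-Z_{2n}\|_\infty\le cn^{-1/4}(1+\|V\|_\infty).$$

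Sum this bound over $n,2n,4n,\dots$, noting that $Z_m=0$ for $m\ge N$. The result is

$$\|Z_n\|_\infty\le cn^{-1/4}(1+\|V\|_\infty).\tag{8}$$

Consequently $\|V\|_\infty\le\sqrt{2n}\,\|V\|+cn^{-1/4}(1+\|V\|_\infty)$. Choosing $n$ with $cn^{-1/4}\le1/2$ shows that $\|V\|_\infty\le c$. Substitution in (8) completes the proof. ∎

*Proof of Lemma 3.* First a weighted energy identity will be derived. It will then be used in a continuity argument on the radius.

Let $\Pi$ be the $pq\times pq$ transfer matrix of the map $G\mapsto\sum_i\alpha_iG\beta_i$. By (7),

$$\Pi G\equiv M\Big(\sum_iE_iM^{-1}GR^{-1}F_i\Big)R.$$

The middle factor has coefficients in $S$. Equations (4) and (6) thus imply

$$\langle V,\Pi G\rangle=0\ \text{ whenever }G_0=0,\qquad\Pi W\equiv W.\tag{9}$$

Fix $r\in[1,r_0]$ and let $\omega_k=kr^{2k}$. Use the first relation in (9) with $G=\sum_j\omega_jW_jw^j$, and pair the second with $\sum_k\omega_kV_kw^k$. This gives

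$$0=\sum_{l,j}\omega_j\langle V_{l+j},\Pi_lW_j\rangle,\qquad\sum_k\omega_k\langle V_k,W_k\rangle=\sum_{l,j}\omega_{l+j}\langle V_{l+j},\Pi_lW_j\rangle.$$

All of these sums are finite. Write $G^r(w)=G(rw)$, and note that

$$\omega_{l+j}-\omega_j=r^{2(l+j)}\big(l+j(1-r^{-2l})\big).$$

Subtracting the two equations yields the energy identity

$$\langle\partial V^r,W^r\rangle=\langle V^r,(\partial\Pi^r)W^r\rangle+\sum_{l,j}j(1-r^{-2l})\langle V^r_{l+j},\Pi^r_lW^r_j\rangle.\tag{10}$$

Define the continuous functions

$$a(r)=\|\partial V^r\|,\qquad\eta(r)=\Big(\sum_{l\ge1}\frac{(1-r^{-2l})^2}{l^2}\Big)^{1/2}.$$

Suppose that, for some $\epsilon\in(0,1]$,

$$(1+a(r))\,\eta(r)\le\epsilon.\tag{11}$$

The constants below do not depend on $r$, $\epsilon$ or $n$. By Cauchy–Schwarz,

$$\|V^r-V\|_\infty\le\sum_k(1-r^{-k})|V_k^r|\le\eta a\le\epsilon,$$

so Lemma 2 gives $\|V^r\|_\infty\le c$. Both $H$ and $\Pi$ are quadratic in $V$, with coefficients analytic near $|w|\le r_0$. It follows that

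$$\|H^r\|_\infty+\|\Pi^r\|_\infty\le c,\qquad\|W^r\|+\|\partial\Pi^r\|\le c(1+a).$$

The left side of (10) is thus at least $a^2-ca$. For the last term of (10), use $j\le l+j$ and apply Cauchy–Schwarz in $j$ and then in $l$. Its absolute value is at most

$$a\,\|W^r\|\,\eta\,\|\partial\Pi^r\|\le c\epsilon(1+a)^2.$$

In the remaining term, split the first argument as

$$V^r=(V-Z_n)+(V^r-V+Z_n).$$

The second part has supremum norm at most $\epsilon+cn^{-1/4}$, so it contributes at most $c(\epsilon+n^{-1/4})(1+a)^2$. The first part has bounded coefficients and degree less than $2n$. It therefore meets at most $4n^2$ products $l\,\Pi_l^rW_j^r$, all with $l,j<2n$. Since $|W_j^r|\le j|V_j^r|+|H_j^r|\le cn$, each product has norm at most $cn^2$. Altogether,

$$a^2\le ca+cn^4+c(\epsilon+n^{-1/4})(1+a)^2.$$

Fix $n$ and $\epsilon$ so that the coefficient of $(1+a)^2$ is at most $1/4$. Then (11) implies $a(r)\le\bar a$, where $\bar a$ depends only on $P$ and $S$.

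The function $\eta$ is increasing and $\eta(1)=0$. Choose $r_1\in(1,r_0]$ with $(1+\bar a)\eta(r_1)<\epsilon$. The left side of (11) is continuous and vanishes at $r=1$. It cannot equal $\epsilon$ anywhere on $[1,r_1]$, since at such a point it would be at most $(1+\bar a)\eta(r_1)$. Hence (11) holds at $r_1$, and

$$\sum_kr_1^k|V_k|\le\frac{\pi}{\sqrt6}\,a(r_1)\le\frac{\pi}{\sqrt6}\,\bar a.\qquad∎$$

*Proof of Lemma 4.* Let $U$ solve Kato's equation

$$\frac{dU}{dw}=\Big(\sum_i\frac{d\beta_i}{dw}\,\beta_i\Big)U,\qquad U(0)=R(0)^{-1}.$$

By Lemma 3, each $\beta_i$ is bounded by $c$ on $|w|\le r_1$. Cauchy's estimates then bound the coefficient of this linear equation on $|w|\le r_2$. The solution is analytic and invertible there, and Grönwall's inequality along radii bounds both $U$ and $U^{-1}$.

Put $\Lambda=(\partial R)R^{-1}$, so that $\Lambda_0=0$. Differentiating (7) gives $\partial\beta_i\equiv R^{-1}(F_i\Lambda-\Lambda F_i)R$. Therefore

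$$\partial\Sigma\equiv\Big(\Lambda+\sum_i(F_i\Lambda-\Lambda F_i)F_i\Big)\Sigma=\Big(\sum_iF_i\Lambda F_i\Big)\Sigma.$$

For $1\le k\le N$, this reads

$$k\Sigma_k=\sum_{l=1}^k\Big(\sum_iF_i\Lambda_lF_i\Big)\Sigma_{k-l}.$$

Since $\Sigma_0=I$, induction shows that $\Sigma_k$ commutes with every $F_i$. ∎

## 5 Examples

### 5.1 An Exponential Gap

Take the diagonal $2\times2$ pattern and the plant

$$P_{11}=\frac{w}{1-\gamma w}\,e_1e_2^T,\qquad P_{12}=P_{21}=I,\qquad P_{22}=0,$$

where $0<\gamma<1$. The controller can cancel exactly those coefficients of $P_{11}$ with index above $N$, so

$$J_\infty-J_N=\frac{\gamma^{2N}}{1-\gamma^2}.$$

Thus the exponential form of Theorem 1 cannot be improved, and $\rho$ must depend on the plant.

### 5.2 A Cubic Gap

*Proof of Theorem 2.* Permute the indices so that the leading block of $S$ is the triangular pattern in (1). Let

$$\tau=\frac1{100},\qquad\lambda=\sqrt{1+\tau^2},\qquad h=1-w^2,\qquad Q^\circ=\begin{bmatrix}-\lambda\tau w&\lambda w^3\\-w&\tau wh\end{bmatrix}.$$

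Pad $Q^\circ$ with zeros to size $p\times q$, and take a minimal realization of

$$P_{11}=-Q^\circ,\qquad P_{12}=I_p,\qquad P_{21}=I_q,\qquad P_{22}=w\,e_1e_2^T.$$

This plant is FIR and regular. Its strictly proper stabilizing controllers are $\mathcal K=Q(I+P_{22}Q)^{-1}$, with $Q$ stable and strictly proper. For these,

$$J(\mathcal K)=\|Q-Q^\circ\|^2,\qquad\mathcal K_{ij}=Q_{ij}-\frac{wQ_{i1}Q_{2j}}{1+wQ_{21}},$$

where double subscripts denote entries.

Setting $Q$ to zero outside its leading $2\times2$ block does the same to $\mathcal K$, leaves the leading block of $\mathcal K$ unchanged, and does not raise the cost. So it suffices to treat $p=q=2$. The constraint $\mathcal K\in\mathcal S_N$ is then

$$f(Q):=Q_{12}(1+wQ_{21})-wQ_{11}Q_{22}\equiv0.\tag{12}$$

Let $N\ge3$ and let $Q$ satisfy (12). Denote the coefficients of $w$ in $Q_{11}$ and $Q_{22}$ by $s$ and $\tau-t$. By (12), the coefficient of $w^3$ in $Q_{12}$ is $s(\tau-t)$. Write

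$$Q=\begin{bmatrix}sw&s(\tau-t)w^3\\-w&w(\tau h-t)\end{bmatrix}+\Delta,\qquad\delta=\|\Delta\|.$$

The displayed matrix differs from $Q^\circ$ only in the three coefficients just named, and $\Delta$ vanishes in those positions. Hence

$$\begin{aligned}J(\mathcal K)&=(s+\lambda\tau)^2+t^2+\big(s(\tau-t)-\lambda\big)^2+\delta^2\\&=\lambda^4+(\lambda s+t)^2-s^2t(2\tau-t)+\delta^2.\end{aligned}\tag{13}$$

Expanding the constraint gives

$$f(Q)=stw^5+hf_1+f_2-w\det\Delta,\tag{14}$$

where

$$f_1=\Delta_{12}-\tau w^2\Delta_{11},\qquad f_2=tw^2\Delta_{11}-sw^2\Delta_{22}+s(\tau-t)w^4\Delta_{21}.$$

*Upper bounds on the costs.* The choice $s=t=0$, $\Delta=0$ gives $f(Q)=0$, so $J_\infty\le\lambda^4$.

For finite $N$, take $t=2\tau/N$ and $s=-t/\lambda$. Let $\Delta_{12}=-st\,[w^5/h]_N$, and let the other entries of $\Delta$ be zero. Then (12) holds by (14), and $\delta^2\le s^2t^2(N/2-1)$. Equation (13) gives

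$$J_N\le\lambda^4-s^2t\Big(2\tau-\frac{Nt}2\Big)=\lambda^4-\frac{8\tau^4}{\lambda^2N^3}.\tag{15}$$

*Lower bounds on the costs.* Suppose that $Q$ satisfies (12) and has cost below $\lambda^4$. Since $t(2\tau-t)\le\tau^2$, Equation (13) forces $|\lambda s+t|<\tau|s|$ and

$$0<t<2\tau,\qquad0<|s|<2t,\qquad\delta^2<2\tau s^2t.\tag{16}$$

It will be shown that $t<1/N$. Suppose otherwise, and let $n=\lceil1/t\rceil$. Then $50<n\le N$ and $1\le nt<1.02$. By (12), $f(Q)$ is orthogonal to

$$\varphi=\sum_{j=0}^{n-1}(1-j/n)w^j.$$

The first term of (14) contributes $|st|(1-5/n)\ge0.9|s|t$ to this pairing, in absolute value. To bound the other terms, note that $|\varphi_j-\varphi_{j+2}|\le2/n$, $\|\varphi\|\le\sqrt n$ and $\|\varphi\|_\infty\le n$. Also,

$$\|f_1\|\le\lambda\delta,\qquad\|f_2\|\le\sqrt{1+4\lambda^2}\;t\delta,\qquad\|\det\Delta\|_1\le\delta^2/2.$$

It follows that

$$0.9|s|t\le\frac{2\lambda\delta}{\sqrt n}+\sqrt{(1+4\lambda^2)n}\;t\delta+\frac{n\delta^2}2\le5\sqrt t\,\delta+\frac{\delta^2}t.$$

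By (16), the right side is at most $(5\sqrt{2\tau}+4\tau)|s|t<0.75|s|t$, which is a contradiction.

Thus $t<1/N$. Equations (13) and (16) now give $J(\mathcal K)\ge\lambda^4-8\tau t^3$, and so

$$J_N\ge\lambda^4-8\tau N^{-3}.\tag{17}$$

Since $J_N\le J_\infty\le\lambda^4$ for all $N$, it follows that $J_\infty=\lambda^4$. Combining (15) and (17) yields

$$\frac{8\tau^4}{\lambda^2N^3}\le J_\infty-J_N\le\frac{8\tau}{N^3}.\qquad∎$$

**Remark.** At the optimum $s=t=0$, $\Delta=0$, the linearization of the constraint is $hf_1$, which vanishes at $w=\pm1$. The second-order term $stw^5$ is therefore expensive to cancel. With sharing, the cancellation only has to last for $N$ steps. For block diagonal patterns, the projection $\Pi$ in (9) stays bounded whenever $V$ does, which rules out this degeneracy.

## 6 Conclusion

For regular plants and strictly proper linear time-invariant controllers, the block diagonal patterns are exactly those for which $J_\infty-J_N$ decays exponentially whenever $J_\infty$ is finite. For these patterns, the delayed problem supplies both a lower bound and a communication-free controller that nearly meets it.

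Two questions remain open. Theorem 2 shows that every other pattern can be as slow as $N^{-3}$, but it does not exclude slower rates. Its plant is also specially tuned, and it is not known whether exponential decay holds for generic plants under every pattern.
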